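# The exact rate of approximation by normalized exponential neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study feedforward networks whose hidden units are the normalized exponentials $e^{-A|x-x_k|}/\sum_i e^{-A|x-x_i|}$. Jiang obtained first-order pointwise and global estimates for such networks on graded nodes. Using the same nodes, we construct positive interpolation operators that satisfy second-order estimates with no error at the endpoints. We then let the nodes vary and find the exact worst-case rate on every Hölder class. With $n+1$ neurons and smoothness $s$, the rate is $n^{-s}$ for $s\le2$, $n^{-(12s-16)/(5s-6)}$ for $2<s<5/2$, and $n^{-28/13}$ for all $s\ge5/2$. The lower bounds allow arbitrary nodes, slopes and output weights.

**Keywords:** feed-forward neural networks; approximation rate; pointwise estimates; free nodes; saturation

**Mathematics Subject Classification:** 41A25, 41A30, 41A40

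## 1. Introduction

In a feed-forward network of prototype type, each hidden unit measures the distance from the input to a stored point, and the responses are normalized to have sum one. This paper concerns the networks

$$u(x)=\sum_{k=0}^{m}c_k\frac{e^{-A|x-x_k|}}{\sum_{i=0}^{m}e^{-A|x-x_i|}}.\tag{1.1}$$

We call $A>0$ the slope, the real numbers $x_k$ the nodes, and the $c_k$ the output weights. Nodes may be repeated and are counted with multiplicity. The basic quantitative question is how well a function can be approximated with a given number of neurons.

Cao, Zhang and He [1] took equally spaced nodes, $c_k=f(x_k)$ and a large slope, and bounded the error in terms of the modulus of continuity. Jiang [2] sharpened their estimate by grading the nodes, a device that had been used for Shepard-type rational operators (see [3, 4]). For $p\ge1$, let $X_{n,p}$ consist of the points $x_k=x(k/n)$, $0\le k\le n$, where

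$$x(\theta)=(2\theta)^p-1\quad(0\le\theta\le\tfrac12),\qquad x(\theta)=1-(2-2\theta)^p\quad(\tfrac12\le\theta\le1).$$

Put $\psi(x)=(1-x^2)^{1-1/p}$ and $h_n(x)=n^{-p}+\psi(x)/n$. Let $N_pf$ be the network (1.1) with these nodes, $A=n^p$ and $c_k=f(x_k)$.

**Theorem 1.1** ([2, Theorem 2.1]). *For $f\in C[-1,1]$,*

$$|N_pf(x)-f(x)|\le C_p\,\omega(f,h_n(x)),\qquad \|N_pf-f\|\le C_p\,\omega_\psi(f,1/n).\tag{1.2}$$

Here $\|\cdot\|$ is the uniform norm on $[-1,1]$. The Ditzian–Totik moduli are $\omega^r_\varphi(f,t)=\sup_{0<h\le t}\|\Delta^r_{h\varphi}f\|$, where a central difference is taken to be zero if one of its points leaves $[-1,1]$. We omit $r$ when $r=1$, and $\varphi$ when $\varphi=1$. For $s=k+\beta$, with $k\ge0$ an integer and $0<\beta\le1$, the Hölder norm is

$$\|f\|_s=\max_{j\le k}\|f^{(j)}\|+\sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^\beta}.$$

Unless indicated otherwise, positive constants $c,C$ depend only on $p$ in Section 2 and only on $s$ in Section 3. We write $a\asymp b$ for $cb\le a\le Cb$.

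Theorem 1.1 gives nothing better than $1/n$ in the uniform norm for a nonconstant $f$, however smooth. Its pointwise bound also does not vanish at $\pm1$. We know of no earlier determination of the best rate for (1.1).

Other architectures are better understood. Second-order estimates hold for nearly exponential activations [5], and arbitrary orders are attained by smooth activations with independent inner weights [6]. Univariate shallow ReLU networks behave like free-knot linear splines and stop at order $n^{-2}$ (see [7]). These results do not cover (1.1), which has a single slope and a denominator dictated by the nodes. Rescaled kernel interpolation (see [8]) also uses a quotient of kernel sums, but with a different denominator.

In Section 2 we keep the nodes $X_{n,p}$, change the output weights, and strengthen both estimates in (1.2). Section 3 contains the main result, Theorem 3.1, which gives the exact rate for the whole class (1.1) on every Hölder ball, together with a pointwise estimate. For $s>2$ this rate is faster than that of free-knot linear splines. Section 4 gives examples.

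## 2. Neural network operators on graded nodes

For a network (1.1), put

$$\rho(x)=A\sum_{k=0}^m e^{-A|x-x_k|},\qquad q=\rho'/\rho .$$

Then

$$\int_{\mathbb R}\rho=2(m+1),\qquad |q|\le A,\qquad \rho(y)\le e^{A|x-y|}\rho(x).\tag{2.1}$$

A *gap* is any open interval containing no node. A *cell* is the closed interval between two consecutive distinct nodes. On a gap, both $\rho$ and $\rho u$ solve $y''=A^2y$. Therefore

$$q'=A^2-q^2,\qquad(\rho^2u')'=0\qquad\text{on every gap}.\tag{2.2}$$

At a node $y$, the function $q$ jumps down by $2A^2/\rho(y)$ for each copy of $y$. If $f\in C^2$ and $R=f-u$, then (2.2) gives

$$(\rho^2R')'=\rho^2(f''+2qf')\qquad\text{on every gap}.\tag{2.3}$$

Let $X\subset[-1,1]$ be a system of nodes containing $\pm1$. By (2.2), a network is monotone on each cell, and it is constant on either side of $[-1,1]$. So a network that vanishes on $X$ vanishes identically. The functions $e^{-A|x-y|}$ for distinct $y$ are linearly independent. Hence exactly one function of the form (1.1), with slope $A$ and nodes $X$, interpolates $f$ on $X$. We denote it by $\mathcal I_{A,X}f$. On a cell $[a,b]$,

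$$\mathcal I_{A,X}f(x)=f(a)+(f(b)-f(a))\,\vartheta(x),\qquad \vartheta(x)=\frac{\int_a^x\rho^{-2}}{\int_a^b\rho^{-2}}.\tag{2.4}$$

Thus $\mathcal I_{A,X}$ is a positive linear operator of norm one.

Set $r_n(x)=\min\{1-x^2,\ \psi(x)/n\}$.

**Theorem 2.1.** *Let $p\ge1$, $n\ge2$, $0<A\le n^p$, $f\in C[-1,1]$ and $u=\mathcal I_{A,X_{n,p}}f$. Then*

$$|u(x)-f(x)|\le C\omega(f,r_n(x)),\qquad\|u-f\|\le C\omega_\psi(f,1/n),\tag{2.5}$$

$$|u(x)-f(x)|\le C\Big[\omega^2\big(f,\sqrt{r_n(x)h_n(x)}\big)+A\,r_n(x)\,\omega(f,h_n(x))\Big],\tag{2.6}$$

$$\|u-f\|\le C\Big[\omega^2_\psi(f,1/n)+\frac An\,\omega_\psi(f,1/n)\Big].\tag{2.7}$$

**Remark 2.1.** (1) For $A=n^p$, the hidden layers are exactly those of $N_p$, and (2.5) removes the term $n^{-p}$ from (1.2).

(2) For $A=1$ and $0<s\le2$, (2.6) gives $|u(x)-f(x)|\le C\|f\|_s\,h_n(x)^s$. Example 4.1 shows that the slope must be lowered to get past order $1/n$.

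(3) The output weights are explicit:

$$c_k=f(x_k)+\sum_{j=k\pm1,\ 0\le j\le n}\frac{\rho(x_j)\,(f(x_k)-f(x_j))}{2A\sinh(A|x_k-x_j|)}.$$

This follows by computing the jump of the derivative of $\rho\,(u-f(x_k))$ at $x_k$. Unlike the weights of $N_p$, these need not be bounded by $\|f\|$.

*Proof of (2.5).* We use the following result of Ditzian and Totik [9, Theorem 2.1.1]. For $\varphi\in\{1,\psi\}$, $r\in\{1,2\}$ and $0<t\le1$,

$$\inf\big\{\|f-g\|+t^r\|\varphi^rg^{(r)}\|:\ g^{(r-1)}\in AC_{\rm loc}(-1,1)\big\}\le C\omega^r_\varphi(f,t).\tag{2.8}$$

It is stated there for $t\le t_0$ and extends to $t\le1$ with a larger constant. Since $1/\psi$ and $(1-x^2)/\psi^2$ are integrable, the competing functions $g$ extend continuously to $[-1,1]$.

Let $x$ lie in a cell $[a,b]$ of length $h$. We have $x'(\theta)=2p(1-|x(\theta)|)^{1-1/p}$. On a cell not containing $\pm1$, the quantity $\min\{\theta,1-\theta\}$ varies by a factor of at most 2, and $1-x^2\ge(2/n)^p$. Hence

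$$h\asymp\psi(x)/n= r_n(x)\asymp h_n(x)\qquad\text{on interior cells}.\tag{2.9}$$

Directly from the definitions,

$$h=(2/n)^p\asymp h_n(x),\qquad r_n(x)\asymp1-|x|,\qquad Ah\le2^p\qquad\text{on the two end cells}.\tag{2.10}$$

By (2.1), on every cell,

$$e^{-2Ah}\le h\vartheta'\le e^{2Ah}.\tag{2.11}$$

By (2.4), $|u(x)-f(x)|\le\operatorname{osc}_{[a,b]}f\le\omega(f,h)$. This proves the pointwise estimate on interior cells. On the left end cell let $d=1+x>0$. Then $\vartheta(x)\le Cd/h$ by (2.11), so

$$|u(x)-f(x)|\le\omega(f,d)+C\frac dh\,\omega(f,h)\le C\omega(f,d).$$

The right end cell is symmetric.

Every cell satisfies $\int_a^b\psi^{-1}\le C/n$. Thus $\operatorname{osc}_{[a,b]}f\le2\|f-g\|+Cn^{-1}\|\psi g'\|$, and (2.8) gives

$$\operatorname{osc}_{[a,b]}f\le C\omega_\psi(f,1/n).\tag{2.12}$$

The global estimate follows. □

*Proof of (2.6) and (2.7).* Let $Sf$ be the piecewise linear interpolant on $X_{n,p}$, and let $d=\min\{x-a,b-x\}$. Then $d\le Cr_n(x)$.

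If $Ah\le2^p$, integrating (2.11) from the nearer end of the cell gives $|\vartheta(x)-(x-a)/h|\le CAd$. If $Ah>2^p$, the cell is interior, and the same difference is at most $1\le Ah\le CAr_n(x)$. In both cases

$$|u(x)-Sf(x)|\le CA\,r_n(x)\,|f(b)-f(a)|.\tag{2.13}$$

Next, $S$ has norm one, and

$$|g(x)-Sg(x)|\le\tfrac12(x-a)(b-x)\|g''\|\le Cr_n(x)h_n(x)\|g''\|.$$

So (2.8) with $\varphi=1$, together with (2.13), proves (2.6).

The Green function of $-d^2/dx^2$ on $[a,b]$, with zero boundary values and pole $y$, is at most $\min\{y-a,b-y\}$. Therefore

$$|g(x)-Sg(x)|\le\|\psi^2g''\|\int_a^b\frac{\min\{y-a,b-y\}}{\psi(y)^2}\,dy\le\frac C{n^2}\|\psi^2g''\|.$$

Here we used (2.9) on interior cells, and $\int_0^hy^{2/p-1}dy=2p/n^2$ on end cells. Now (2.8), (2.12) and (2.13) give (2.7). □

## 3. Neural networks with free nodes

Let $E_n(f)$ be the infimum of $\|f-u\|$ over all networks (1.1) with at most $n+1$ nodes. The slope, the real nodes and the output weights are unrestricted. Define

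$$\gamma(s)=\begin{cases}s,&0<s\le2,\\[2pt] \dfrac{12s-16}{5s-6},&2<s<\frac52,\\[8pt] \dfrac{28}{13},&s\ge\frac52.\end{cases}$$

**Theorem 3.1.** *For every $s>0$ and $n\ge2$,*

$$\sup_{\|f\|_s\le1}E_n(f)\asymp n^{-\gamma(s)}.\tag{3.1}$$

*Moreover, if $s>2$ and $\|f\|_s<\infty$, there are $A>0$ and a system $X\subset[-1,1]$ of at most $n+1$ nodes, containing $\pm1$, such that for all $x\in[-1,1]$,*

$$|\mathcal I_{A,X}f(x)-f(x)|\le C\|f\|_s\min\big\{n^{-\gamma(s)},\ (1-x^2)\,n^{-\gamma(s)/2}\big\}.\tag{3.2}$$

**Remark 3.1.** (1) For $s>2$ we have $\gamma(s)>2$. Also $1-x^2\le\psi(x)$, and a nonconstant $f$ satisfies $\omega(f,t)\ge c_ft$ for $t\le1$. Hence the ratio of the bound (3.2) to the pointwise bound (1.2) tends to zero uniformly in $x$. One sequence of networks achieves this for all $p$.

(2) The nodes in (3.2) depend on $f$, and only $\pm1$ are repeated. Since (1.1) depends continuously on the nodes, (3.1) remains true if they are required to be distinct points of $[-1,1]$.

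(3) The gain over order two comes from (2.3). The function $\rho$ is a smoothed density of the nodes, and we choose it so that $2qf'$ nearly cancels $f''$. The lower bound shows that every accurate network must produce this cancellation, and then counts the nodes it requires.

Throughout the proofs for $s>2$, we use a large parameter $\lambda$ and the notation

$$\alpha=\min\{s-2,\tfrac12\},\qquad\nu=\lambda^{-\alpha},\qquad M=\lambda^{2+5\alpha/2},\qquad\varepsilon=\nu M^{-2}=\lambda^{-4-6\alpha}.\tag{3.3}$$

Note that $\varepsilon=M^{-\gamma(s)}$.

### 3.1. The upper estimate

The first lemma turns a density into nodes. Distributing knots according to a density is standard for splines (see [10]). Here the denominator of the network must be controlled as well.

**Lemma 3.1.** *Let $A\ge1$, $\epsilon>0$ and $f\in C^2[-1,1]$. Suppose that $\rho_*$ has a Lipschitz derivative on $[-1,1]$ and that, almost everywhere,*

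$$\rho_*\ge8A,\qquad|\rho_*'|\le\tfrac12A\rho_*,\qquad|\rho_*''|\le\tfrac12A^2\rho_*,\tag{3.4}$$

$$\Big|f''+2\frac{\rho_*'}{\rho_*}f'\Big|+\frac{A^2|f'|}{\rho_*}\le\epsilon\rho_*^2.\tag{3.5}$$

*Then there is a system $X\subset[-1,1]$ of at most $C\int_{-1}^1\rho_*$ nodes, containing $\pm1$, such that $R=f-\mathcal I_{A,X}f$ satisfies $\|R\|\le C\epsilon$, and $|R'|\le C\epsilon\|\rho_*\|$ off the nodes. The constants are absolute.*

*Proof.* Extend $\rho_*$ by $\rho_*(\pm1)e^{-A(|x|-1)}$ for $\pm x>1$. In the sense of distributions, put $\mu=\frac12(\rho_*-A^{-2}\rho_*'')$. By (3.4), $\mu$ is a positive measure on $[-1,1]$. It has density at least $\rho_*/4$ in the interior, and atoms at $\pm1$ of mass

$$\frac{A\rho_*(\pm1)\pm\rho_*'(\pm1)}{2A^2}\ge2,$$

where the derivatives are taken from inside.

The kernel $k(x)=Ae^{-A|x|}$ is the decaying fundamental solution of $\frac12(1-A^{-2}d^2/dx^2)$. Hence $\rho_*=k*\mu$. By (3.4), $\rho_*(\pm1)/A\le e^{1/2}\int_{-1}^1\rho_*$, and so $\mu(\mathbb R)=\frac12\int_{\mathbb R}\rho_*\le C\int_{-1}^1\rho_*$.

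Let $F(x)=\mu((-\infty,x])$. Take as nodes the jump points of $\lfloor F\rfloor$, with multiplicities equal to the jumps. There are at most $\mu(\mathbb R)$ nodes, and $\pm1$ are among them. We have $0\le F-\lfloor F\rfloor<1$, and the total variations of $k$ and $k'$ are $2A$ and $4A^2$. Integration by parts therefore gives, off the nodes,

$$|\rho-\rho_*|\le2A,\qquad|\rho'-\rho_*'|\le4A^2.$$

Consequently, on $[-1,1]$ we have $\rho\ge\frac34\rho_*$ and $|q-\rho_*'/\rho_*|\le5A^2/\rho\le7A^2/\rho_*$. By (3.5),

$$|f''+2qf'|\le14\,\epsilon\rho_*^2 .$$

The interior of a cell $J$ has $\mu$-measure at most 1, so $\int_J\rho_*\le4$. By (3.4), this implies first $|J|\le1/(2A)$, and then $|J|\max_J\rho_*\le6$. By Rolle's theorem, $R'$ vanishes somewhere in $J$. Integrating (2.3) from that point and using (2.1), we get

$$|R'|\le C|J|\,\epsilon\max_J\rho_*^2\le C\epsilon\max_J\rho_*\qquad\text{on }J.$$

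One more integration gives $|R|\le C\epsilon$. □

The next lemma supplies the density. The local length scale in its first step is of the kind used by Fefferman and Phong [11].

**Lemma 3.2.** *Let $0<\alpha\le\frac12$, $\lambda\ge1$ and $\nu=\lambda^{-\alpha}$. Let $v\in C^1(\mathbb R)$ satisfy $|v|\le1$, $|v'|\le1$ and $|v'(x)-v'(y)|\le|x-y|^\alpha$. Then there is a function $H$ on $[-1,1]$, with Lipschitz derivative, such that*

$$c\nu\le H\le C/\nu,\qquad|H'|\le C\lambda H,\qquad|H''|\le C\lambda^2H,\tag{3.6}$$

$$|v'H-vH'|\le C\nu,\qquad\int_{-1}^1H^{-2}\le C.\tag{3.7}$$

*The constants depend only on $\alpha$.*

*Proof.* Fix a smooth probability density $\phi$ supported in $[-\frac12,\frac12]$, and put $\phi_\lambda(x)=\lambda\phi(\lambda x)$.

*Step 1. A local scale.* Let

$$\ell(x)=\max\{\lambda^{-1},\ |v(x)|^{1/(1+\alpha)},\ |v'(x)|^{1/\alpha}\}.$$

With $t=\ell(x)+|x-y|$, Taylor's formula gives $|v'(y)|\le2t^\alpha$ and $|v(y)|\le3t^{1+\alpha}$. Thus $\ell(y)\le C(\ell(x)+|x-y|)$ for all $x,y$. It follows that the 1-Lipschitz function $\ell_1(x)=\inf_y(\ell(y)+|x-y|)$ is comparable to $\ell$. The function $L=\ell_1*\phi_\lambda$ then satisfies

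$$L\asymp\ell,\qquad\lambda^{-1}\le L\le1,\qquad|L'|\le1,\qquad|L''|\le C\lambda.$$

In particular, $|v|\le CL^{1+\alpha}$ and $|v'|\le CL^\alpha$.

Put $\sigma=\nu^2L^{1-\alpha}$. Since $\lambda L\ge1$ and $\alpha\le\frac12$,

$$\sigma\le L^{1+\alpha},\qquad|\sigma'|\le L^\alpha\le\lambda\sigma,\qquad|\sigma''|\le C\lambda^2\sigma.\tag{3.8}$$

*Step 2. A smooth substitute for $|v|$.* The function $\delta=1/(\lambda^2L)$ is 1-Lipschitz, and $\lambda^{-2}\le\delta\le L$. Let $g$ be the piecewise cubic Hermite interpolant of $v$ at the points $t_0=-4$, $t_{j+1}=t_j+\delta(t_j)/2$. The mesh interval containing $x$ has length comparable to $\delta(x)$.

On each mesh interval, subtract a tangent line from $v$. The remainder is $O(\delta^{1+\alpha})$ and its derivative is $O(\delta^\alpha)$. The Hermite formula then gives

$$|g-v|\le C\delta^{1+\alpha}\le C\sigma,\qquad|g'-v'|\le C\delta^\alpha=C\sigma/L,\qquad|g''|\le C\delta^{\alpha-1}=C\lambda^2\sigma.\tag{3.9}$$

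Define $V=(g^2+\sigma^2)^{1/2}$. We have $|V'|\le|g'|+|\sigma'|$ and $|V''|\le(g'^2+\sigma'^2)/V+|g''|+|\sigma''|$. So (3.8) and (3.9) yield

$$V\asymp|v|+\sigma,\qquad V\le CL^{1+\alpha},\qquad|V'|\le CL^\alpha\le C\lambda V,\qquad|V''|\le C\lambda^2V.\tag{3.10}$$

Moreover, $g'V-gV'=\sigma(g'\sigma-g\sigma')/V=O(\sigma L^\alpha)$. By (3.9) and (3.10), both $(v'-g')V$ and $(v-g)V'$ are also $O(\sigma L^\alpha)$. Since $\sigma L^\alpha=\nu^2L$, we obtain

$$|v'V-vV'|\le C\nu^2L.\tag{3.11}$$

*Step 3. A change of variable.* Put $\tau(x)=\nu^2\int_0^xV^{-2}$. We claim that, for a small constant $\kappa\in(0,\frac14]$ and all $x\in[-2,2]$,

$$|\tau(y)-\tau(x)|\le C/L(x)\qquad\text{whenever }|y-x|\le\kappa L(x).\tag{3.12}$$

On this interval, $L$ and $\sigma$ are comparable to their values at $x$. We distinguish which term attains the maximum in $\ell(x)$.

If $\ell(x)=1/\lambda$, then $V\ge\sigma\ge cL^{1+\alpha}$. If $\ell(x)=|v(x)|^{1/(1+\alpha)}$, then for small $\kappa$ we have $|v(y)|\ge|v(x)|/2$, and again $V\ge cL^{1+\alpha}$. In both cases the left side of (3.12) is at most $C\nu^2L^{-1-2\alpha}\le C/L$.

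If $\ell(x)=|v'(x)|^{1/\alpha}$, then for small $\kappa$ we have $|v'(y)|\ge|v'(x)|/2\ge cL(x)^\alpha$. The substitution $z=v(y)$ bounds the left side of (3.12) by

$$\frac{C\nu^2}{L(x)^\alpha}\int_{\mathbb R}\frac{dz}{z^2+\sigma(x)^2}=\frac{C\pi}{L(x)}.$$

This proves the claim.

*Step 4. A slowly varying factor.* Let $y_0=-2$ and $y_{j+1}=y_j+\kappa L(y_j)$, and retain the indices with $y_j\le2$. Then $\sum_jL(y_j)\le5/\kappa$. On $[-2,2]$ define

$$w_1(x)=\min_j\Big(\frac1{L(y_j)}+|\tau(x)-\tau(y_j)|\Big).$$

By (3.12) and the definition,

$$w_1\le\frac CL,\qquad|w_1'|\le\frac{\nu^2}{V^2},\qquad\int_{-2}^2\frac{\tau'}{w_1^2}\le\sum_j\int_{\mathbb R}\frac{dt}{(L(y_j)^{-1}+|t|)^2}=2\sum_jL(y_j)\le C.\tag{3.13}$$

We also have

$$w_1\ge\frac{c\nu^2}{VL^\alpha}.\tag{3.14}$$

To see this, fix $x$ and put $r=c_1V(x)/L(x)^\alpha$. By (3.10), for small $c_1$ we have $r\le L(x)/2$ and $V\le2V(x)$ on $[x-r,x+r]$. If $|y_j-x|\ge r$, then $|\tau(x)-\tau(y_j)|\ge\nu^2r/(4V(x)^2)$. Otherwise,

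$$\frac1{L(y_j)}\ge\frac1{2L(x)}=\frac{\nu^2}{2\sigma(x)L(x)^\alpha}\ge\frac{\nu^2}{2V(x)L(x)^\alpha}.$$

So every term in the minimum obeys (3.14).

It follows that $|w_1'|/w_1\le CL^\alpha/V\le C\lambda$. Thus $w_1$, like $V$ and $L$, varies by a bounded factor on intervals of length $1/\lambda$. On $[-1,1]$, the function $w=w_1*\phi_\lambda$ therefore satisfies

$$w\asymp w_1,\qquad|w'|\le C\nu^2/V^2\le C\lambda w,\qquad|w''|\le C\lambda^2w.\tag{3.15}$$

*Step 5. Conclusion.* Set $H=Vw/\nu$. By (3.10) and (3.13)–(3.15), we have $c\nu L^{-\alpha}\le H\le CL^\alpha/\nu$, and all of (3.6) follows. Since $H^{-2}=\tau'/w^2$, the integral bound follows from (3.13). Finally, by (3.11),

$$|v'H-vH'|\le\nu^{-1}\big(w\,|v'V-vV'|+|v|\,V\,|w'|\big)\le C\nu.\qquad\square$$

*Proof of (3.2).* Extend $v=f'$ to $\mathbb R$ by its tangent lines at $\pm1$, and multiply by a fixed smooth cutoff equal to 1 on $[-1,1]$. After dividing $f$ by $C\|f\|_s$, we may assume that $v$ satisfies the hypotheses of Lemma 3.2.

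With the notation (3.3), put

$$\rho_*=MH^{-1/2},\qquad A=K\lambda,$$

where the constant $K$ is so large that (3.6) implies the two derivative bounds in (3.4). By (3.6),

$$c\lambda^{2+2\alpha}\le\rho_*\le C\varepsilon^{-1/2}.$$

In particular, $\rho_*\ge8A$ for large $\lambda$. Furthermore,

$$\Big|f''+2\frac{\rho_*'}{\rho_*}f'\Big|=\frac{|v'H-vH'|}H\le\frac{C\nu}H=C\varepsilon\rho_*^2,\qquad\frac{A^2}{\rho_*}\le C\lambda^{-4-6\alpha}\rho_*^2=C\varepsilon\rho_*^2.$$

By (3.7) and Hölder's inequality, $\int_{-1}^1\rho_*\le CM$.

Lemma 3.1 now gives an interpolant with at most $C_0M$ nodes, for which $\|R\|\le C\varepsilon$ and $|R'|\le C\sqrt\varepsilon$. Since $R(\pm1)=0$, we also have $|R(x)|\le C(1-|x|)\sqrt\varepsilon$. For large $n$, choose $\lambda$ so that $C_0M=n$. As $\varepsilon=M^{-\gamma(s)}$, this proves (3.2).

For the remaining bounded range of $n$, take $X=\{-1,1\}$ and $A=\frac12$. Then (2.3) and Rolle's theorem give $|R'|\le C$, which suffices. □

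### 3.2. The lower estimate

In the next two lemmas, $u$ is an arbitrary network (1.1).

**Lemma 3.3.** *Let $J$ be a gap of length $h$, let $f\in C^2(\bar J)$, and suppose $|f-u|\le\epsilon$ on $J$. The following hold with absolute constants.*

*(i) If $Ah\le1$, then $|f''+2qf'|\le C\epsilon/h^2$ at some point of $J$.*

*(ii) If $f'=1$ on $J$, then $h\min\{1,A^2h^2\}\le C\epsilon$. In particular, $h\le C\max\{\epsilon,(\epsilon/A^2)^{1/3}\}$.*

*Proof.* (i) Let $R=f-u$. The first and last thirds of $J$ each contain a point where $|R'|\le6\epsilon/h$. Apply the mean value theorem to $\rho^2R'$ between these points, and use (2.1) and (2.3).

(ii) We may assume $\epsilon\le h/20$. The first, third and last fifths of $J$ contain points $\xi_1,\xi_2,\xi_3$ with $|u'(\xi_i)-1|\le10\epsilon/h\le\frac12$. By (2.2), $u'>0$ on $J$, and $y=(u')^{-1/2}$ is a positive multiple of $\rho$. Thus $y''=A^2y$, the function $y$ is convex, and $|\log y(\xi_i)|\le10\epsilon/h$. Hence

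$$y(\xi_2)\cosh\frac{Ah}5=\frac{y(\xi_2-h/5)+y(\xi_2+h/5)}2\le\max\{y(\xi_1),y(\xi_3)\}.$$

So $\log\cosh(Ah/5)\le20\epsilon/h$. It remains to use $\log\cosh t\ge c\min\{1,t^2\}$. □

The next lemma shows that the cancellation used in Lemma 3.1 is necessary, however irregular the nodes are.

**Lemma 3.4.** *Let $K\ge1$, and suppose $x$ is not a node. Assume that on $[x-1/A,x+1/A]$ we have $|f-u|\le\epsilon$, that $v=f'$ is positive and $C^2$ there, and that*

$$|(\log v)'|\le KA,\qquad|(\log v)''|\le KA^2.\tag{3.16}$$

*Then $Q=q+v'/(2v)$ satisfies*

$$|Q(x)|\le C_K\Big(\frac{\epsilon\rho(x)^2}{v(x)}+\frac{A^2}{\rho(x)}\Big).$$

*Proof.* We always have $|Q|\le(1+K)A$, so we may assume $\rho(x)>A$. Put

$$h=\frac1{2e(1+K)\rho(x)},\qquad j_0=\Big\lfloor\frac1{Ah}\Big\rfloor\ge\frac1{2Ah}.$$

Consider the intervals $J_j=(x+jh,x+(j+1)h)$ for $0\le j<j_0$. If each contained a node, we would have $\rho(x)\ge Aj_0/e\ge(1+K)\rho(x)$, which is false. Let $J_j$ be the first one that is a gap. Since $f''+2qf'=2vQ$, Lemma 3.3(i) and (3.16) give $\xi\in J_j$ with

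$$|Q(\xi)|\le C_K\,\epsilon\rho(x)^2/v(x).$$

Between nodes, $Q'\le(1+K)A^2$ by (2.2). There are at least $j$ nodes between $x$ and $\xi$. At each of them $Q$ drops by at least $2A^2/(e\rho(x))\ge(1+K)A^2h$. As $\xi-x\le(j+1)h$, we get

$$Q(\xi)\le Q(x)+(1+K)A^2h\le Q(x)+A^2/\rho(x).$$

This is the required lower bound for $Q(x)$. The same argument to the left of $x$ gives a point $\xi'<x$ with the same bound on $|Q(\xi')|$ and with $Q(x)\le Q(\xi')+A^2/\rho(x)$. This is the upper bound. □

*Proof of (3.1).* The upper bound follows from Remark 2.1(2) for $s\le2$, and from (3.2) for $s>2$.

Let $s\le2$. A network with at most $n+1$ nodes has a gap of length $2/(n+2)$ in $[-1,1]$, and is monotone there. The function $f(x)=n^{-s}\cos(2\pi(n+2)x)$ runs through two periods on that gap. Hence $E_n(f)\ge n^{-s}$, while $\|f\|_s\le C$.

Now let $s>2$, and use the notation (3.3). Fix smooth functions $v_0$ and $\chi$ with values in $[0,1]$ such that

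- $v_0=0$ on $[-1,-\frac12]$, $v_0>0$ on $[\frac18,1]$, and $v_0=1$ on $[\frac14,1]$;
- $\chi=1$ on $(-\infty,\frac12]$ and $\chi=0$ on $[\frac58,\infty)$.

Modify $v_0$ smoothly on $(-\frac12,\frac14)$ so that, in addition, $v_0(x)=x$ on $[0,\frac18]$, keeping $0<v_0\le1$ on $(0,1]$. Negative values to the left of 0 are allowed. Let $f(0)=0$ and $f'=v$, where

$$v(x)=v_0(x)\big(\nu+(1-\nu)\chi(x)^2\big)+\begin{cases}\lambda^{-1-\alpha}\chi(x+1)\sin\lambda x,&s<\frac52,\\0,&s\ge\frac52.\end{cases}$$

Then $\|f\|_s\le C$ uniformly in $\lambda$. We have $v=1$ on $[\frac14,\frac12]$ and $v=\nu$ on $[\frac58,1]$. On $[\frac18,1]$,

$$c\nu\le v\le1,\qquad|(\log v)'|\le C\nu^{-1/2},\qquad|(\log v)''|\le C\nu^{-1}.\tag{3.17}$$

We claim that, for large $\lambda$, *every network $u$ with $\|f-u\|\le\varepsilon$ has at least $cM$ nodes.*

We use a simple count. If all gaps in an interval of length $l$ have length at most $h\le l/2$, then the interval contains at least $l/(2h)$ nodes. On $(0,1]$ put

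$$W=\frac1{v\rho^2},\qquad\text{and let}\qquad\eta=\frac{\varepsilon}{\nu^2}=\lambda^{-4-4\alpha}.$$

*Case 1. $A\ge\lambda^{1+3\alpha/4}$.* By Lemma 3.3(ii), gaps in $[\frac14,\frac12]$ have length at most $C/M$. The claim follows.

*Case 2. $A\le\lambda$ and $s<\frac52$.* The set where $|\sin\lambda x|\le\frac14$ contains at least $c\lambda$ disjoint subintervals of $[-1,-\frac12]$, each of length $1/(2\lambda)$. On them,

$$|f''+2qf'|\ge\nu\big(|\cos\lambda x|-2|\sin\lambda x|\big)\ge\nu/4.$$

By Lemma 3.3(i), gaps there have length at most $C\sqrt{\varepsilon/\nu}=C/M$. So each subinterval contains at least $cM/\lambda$ nodes, and the claim follows.

*Case 3. $A\le\lambda$ and $s\ge\frac52$.* Here $\varepsilon=\lambda^{-7}$, $M=\lambda^{13/4}$ and $\eta=\lambda\varepsilon$. Let $B=\max\{A,\lambda^{1/4}\}$. On $[0,1/(4B)]$ we have $f''+2qf'\ge\frac12$. By Lemma 3.3(i), this interval contains at least $c\varepsilon^{-1/2}/B$ nodes.

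If $A\le\lambda^{1/4}$, this proves the claim. Otherwise put $y=2/A$. The nodes just counted give $\rho(y)\ge c\varepsilon^{-1/2}$, so $W(y)\le CA\varepsilon\le C\eta$.

*Case 4. $\lambda<A<\lambda^{1+3\alpha/4}$.* By Lemma 3.3(ii), gaps in $[\frac14,\frac12]$ have length at most $C(\varepsilon/\lambda^2)^{1/3}=C\sqrt\eta$, which is $o(1/A)$. Put $y=\frac14$. Then $[y,y+1/A]$ contains at least $c/(A\sqrt\eta)$ nodes. Thus $\rho(y)\ge c/\sqrt\eta$ and $W(y)\le C\eta$.

It remains to finish Case 4 and the second part of Case 3. In both,

$$\nu^{-1/2}\le A\le\lambda^{1+3\alpha/4},\qquad W(y)\le C\eta,\qquad\varepsilon\int_y^{3/4}v^{-2}\le C\eta.\tag{3.18}$$

The last bound follows from (3.17). In Case 3, the interval $[y,\frac18]$ adds at most $\varepsilon A\le\eta$.

Condition (3.16) holds on $[y-1/A,1]$ with a fixed $K$. This follows from (3.17) and, in Case 3, from $v(x)=x$ on $[1/A,\frac18]$. The function $W$ is locally Lipschitz, and $W'=-2QW$. Since $1/\rho\le\sqrt W$, Lemma 3.4 gives

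$$|W'|\le C_1\big(\varepsilon v^{-2}+A^2W^{3/2}\big)\qquad\text{a.e. on }[y,\tfrac34].$$

By (3.18), it follows that

$$W(z)\le C_2\eta+C_1A^2\int_y^zW^{3/2},\qquad y\le z\le\tfrac34.$$

Suppose $W$ reaches the value $2C_2\eta$ for the first time at $z$. Then $C_2\eta\le C_1A^2(2C_2\eta)^{3/2}$. This is impossible for large $\lambda$, because $A^2\sqrt\eta\le\lambda^{-\alpha/2}$. Therefore

$$W\le2C_2\eta\qquad\text{on }[y,\tfrac34].\tag{3.19}$$

On $[\frac58,\frac34]$ we obtain $\rho=(\nu W)^{-1/2}\ge c(\nu\eta)^{-1/2}=cM$. The integral identity in (2.1) now proves the claim.

For large $n$, choose $\lambda$ so that the lower bound $cM$ in the claim equals $n+2$. Then $E_n(f)\ge\varepsilon\asymp n^{-\gamma(s)}$. Dividing $f$ by a constant gives the lower bound in (3.1). It extends to the remaining $n$ because $E_n$ is nonincreasing in $n$. □

## 4. Examples

**Example 4.1.** Let $f(x)=x$ and $n\ge2$. Any $n+1$ nodes leave a gap of length $2/(n+2)$ in $[-1,1]$. By Lemma 3.3(ii), every network with at most $n+1$ nodes and $A\ge n$ has error at least $c/n$. Together with Theorem 1.1, this shows that the worst-case error of $N_p$ on the ball $\|f\|_s\le1$ has exact order $1/n$ for all $s\ge1$ and $p\ge1$.

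**Example 4.2.** For $f(x)=x^2/2$, a suitable density is explicit. Take $\rho_*=\lambda^3(x^2+\lambda^{-2})^{-1/4}$ and $A=K\lambda$ with a large constant $K$. For large $\lambda$, (3.4) holds and $\int_{-1}^1\rho_*\le4\lambda^3$. Also

$$f''+2\frac{\rho_*'}{\rho_*}f'=\frac{\lambda^{-2}}{x^2+\lambda^{-2}}\le\lambda^{-7}\rho_*^2,\qquad\frac{A^2}{\rho_*}\le C\lambda^{-7}\rho_*^2.$$

Lemma 3.1 gives $E_n(f)=O(n^{-7/3})$. Every piecewise linear function with $n$ pieces has error at least $1/(4n^2)$ for this $f$.

**Example 4.3.** The exponent $28/13$ cannot be raised even for individual smooth functions. We show that there is $f\in C^\infty[-1,1]$ with

$$c\,(n\log^2n)^{-28/13}\le E_n(f)\le Cn^{-28/13},\qquad n\ge2.\tag{4.1}$$

Take $f'=v=v_0\zeta$, with $v_0$ as in the proof of (3.1). Here $\zeta$ is smooth, $0\le\zeta\le1$, $\zeta=1$ on $[-1,\frac12]$, and $\zeta>0$ on $[-1,\frac34)$. Further, $\zeta(x)=\exp(-1/(\frac34-x))$ on $[\frac58,\frac34)$, and $\zeta=0$ on $[\frac34,1]$. The upper bound is Theorem 3.1.

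For the lower bound, use (3.3) with $\alpha=\frac12$, and put $T=\log(1/\nu)$ and $z_0=\frac34-1/T$. Suppose $\|f-u\|\le\varepsilon$ and $\lambda$ is large. Cases 1, 3 and 4 involve only $[0,\frac12]$, so they apply unchanged. Thus either $u$ has at least $cM$ nodes, or the first two statements of (3.18) hold.

In the latter case, $v\ge\nu$ on $[\frac18,z_0]$. Since $1/A\le1/(2T)$, the first two derivatives of $\log v$ on $[\frac18,z_0+1/A]$ are $O(T^3)=o(A)$. So the proof of (3.19) applies with $z_0$ in place of $\frac34$. The interval $[\frac34-\frac1{T-1},z_0]$ has length at least $T^{-2}$, and on it $v\le e\nu$. Hence $\rho\ge cM$ there.

By (2.1), $u$ has at least $cM/T^2$ nodes in either case. Choosing $\lambda$ with $cM/T^2=n+2$ gives $M\asymp n\log^2n$, and (4.1) follows.

## 5. Conclusions

On Jiang's graded nodes, a three-term correction of the output weights removes the endpoint term from the pointwise estimate. With a bounded slope, it also gives second-order pointwise and global estimates. With free nodes, the networks (1.1) attain the rate $n^{-\gamma(s)}$ on the Hölder ball of order $s$, and no choice of parameters does better. This rate saturates at $n^{-28/13}$, which is reached at smoothness $s=5/2$.
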